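\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\edefn}{\hfill$\triangle$}

\providecommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\lift}{\btheta^{\uparrow\bs}}
\newcommand{\defeq}{\triangleq}
\newcommand{\sfnDE}{\mathsf{N}_{\mathrm{DE}}}
\newcommand{\cover}{\widetilde{\mathsf{N}}_{\bs}}

\begin{document}

\title{Permanents of Zero-Mean I.I.D.\ Complex Matrices:
 A Short Proof of the Double-Cover Moment Formulas}
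\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
 Zhou and Vontobel determined the second moments of $|\perm(\btheta)|^2$ and of
 its degree-$2$ Bethe approximation when the entries of the complex matrix
 $\btheta$ are i.i.d.\ with zero mean and finite fourth moment. Their proof
 transforms the double covers of a double-edge normal factor graph, and then
 classifies and counts configurations of cycles.

 We give a shorter proof that needs no such configurations. In commuting
 variables that square to zero, each moment is one coefficient of the $n$-th
 power of a polynomial computed from a single row of the $n\times n$ matrix.
 Up to a diagonal term, this polynomial is a linear combination of six squares
 for the permanent and of four squares for its approximation. The multinomial
 theorem then gives both formulas.

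 For the same matrices, the calculation also handles double covers whose edges
 are crossed independently with any fixed probability. The same tools recover
 Zhou and Vontobel's formula for the all-one matrix.
\end{abstract}


\section{Introduction}

\subsection{Permanents}

Fix a positive integer $n$, and write $\mathcal{S}_n$ for the group of
permutations of $[n]\defeq\{1,\dots,n\}$. A matrix $\btheta\in\C^{n\times n}$
has permanent
\[
 \perm(\btheta)\defeq\sum_{\sigma\in\mathcal{S}_n}\prod_{i\in[n]}
 \theta_{i,\sigma(i)}.
\]
We are concerned with $Z\defeq|\perm(\btheta)|^2$ for random $\btheta$.
Quantities of this form govern the output probabilities in Boson sampling,
where matrices with i.i.d.\ complex Gaussian entries are the central
example~\cite{AA13}.

\subsection{Factor graphs and double covers}

The number $Z$ is the partition sum of a double-edge normal factor graph
(DE-NFG)~\cite{CV17}. Averaging the partition sum over the double covers of
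this graph and taking a square root gives the degree-$2$ Bethe approximation
$Z_{\B,2}$. Such averages are used to study the accuracy of the Bethe
approximation~\cite{V13a,V13b}. For permanents of non-negative matrices, the
double-cover transform of~\cite{V16} led to the analyses in~\cite{NV22,WV26}.

Zhou and Vontobel~\cite{ZV26} took this approach to complex matrices. Their
main result \cite[Thm.~8]{ZV26} expresses $\E[Z^2]$ and $\E[Z_{\B,2}^2]$
through the cycle index of $\mathcal{S}_n$, for i.i.d.\ entries with zero mean
and finite fourth moment. The proof \cite[Apps.~D, E, H]{ZV26} transforms every
cover, classifies the valid configurations of the transformed graph, relates
them to pairs of permutations, and determines which pairs of configurations
survive averaging. The two moments are evaluated separately, and a further
resummation is needed when $\E[\theta_{i,j}^2]\neq0$. We know of no other proof
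of the formula for $\E[Z_{\B,2}^2]$.

The moment $\E[Z^2]$ has a longer history. For real zero-mean entries it equals
the fourth moment of the determinant \cite[Cor.~2.7]{BLP22}, which Nyquist,
Rice, and Riordan~\cite{NRR54} found by counting tables of permutations
(see~\cite{BLP25} for a streamlined account). The complex Gaussian case
appears in~\cite{AA13}.

\subsection{Moments by coefficient extraction}

In this paper, both formulas of \cite[Thm.~8]{ZV26} come from one calculation.
Independence of the rows reduces the problem to one row. For that row, we only
need the usual expansion of the fourth moment of a sum of independent zero-mean
terms. Each of its three pairings turns out to be a difference of two squares,
and averaging over all covers deletes two of the six squares. The multinomial
theorem does the rest. We use no graph transform, no cycle structure of
configurations, and no case distinction on the distribution.

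The way we encode the permanent is not new. It is classical that a permanent is
a coefficient of a product of linear forms; see Feinsilver and
McSorley~\cite{FM11} for the formulation with square-zero variables. Facchi
\emph{et al.}~\cite{FMPPS26} combine coefficient extraction with cumulants and
auxiliary Gaussian integrals to study moments of permanents whose entries have
an even real or a circular complex distribution. Our contribution is the
observation that, for a random double cover, the polynomial of one row splits
into squares that do not interact.

\subsection{Notation and supplementary materials}

We write $[t^n]F(t)$ for the coefficient of $t^n$ in a power series $F$, and
$\mathbf{1}_n$ for the $n\times n$ all-one matrix. Two sequences are related by
$\sim$ if their ratio tends to $1$.

The main result is Theorem~\ref{thm:complex}, and
Appendices~\ref{appx:row}--\ref{appx:complex} contain its proof. The other
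appendices treat the asymptotics and the all-one matrix. No result
of~\cite{ZV26} is assumed.


\section{The DE-NFG and Its Double Covers}

We recall the DE-NFG $\sfnDE(\btheta)$ of~\cite{CV17,ZV26}.
\begin{itemize}
 \item There are $n$ left and $n$ right check nodes. Left node $i$ and right
 node $j$ are joined by a double edge carrying
 $(x_{i,j},x'_{i,j})\in\{0,1\}^2$.
 \item A check node has value $1$ if exactly one of its unprimed variables and
 exactly one of its primed variables equal $1$. Otherwise it has value $0$.
 \item The edge $(i,j)$ has weight
 $(\theta_{i,j})^{x_{i,j}}(\overline{\theta_{i,j}})^{x'_{i,j}}$, where
 $0^0\defeq1$.
\end{itemize}
The partition sum adds up the product of all node values and edge weights over
all assignments. It equals $Z$.

A double cover has two copies of every node. For each $(i,j)$, the copies of
left node $i$ are joined to the copies of right node $j$ either in parallel
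($s_{i,j}=+1$) or crosswise ($s_{i,j}=-1$). Thus the covers $\cover$ are
indexed by sign matrices $\bs$,\footnote{In~\cite{ZV26}, the weight sits on a
node of degree two in the middle of the edge. If the two halves of the edge are
lifted separately, only the product of their signs matters, and this product is
again uniformly distributed.} and
\[
 Z_{\B,2}^2\defeq 2^{-n^2}\sum_{\bs\in\{\pm1\}^{n\times n}}Z(\cover).
\]

Following~\cite{V13a}, let $\lift$ be the $2n\times2n$ matrix whose $(i,j)$-th
block is
$\theta_{i,j}\bigl[\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\bigr]$ if
$s_{i,j}=+1$ and
$\theta_{i,j}\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$ if
$s_{i,j}=-1$. The checks of $\cover$ say that the unprimed and the primed
variables each select a perfect matching. The first matching is weighted by
$\lift$ and the second by its conjugate. Hence, as also observed in
\cite[Prop.~1]{ZV26},
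\begin{equation}
 Z(\cover)=\bigl|\perm(\lift)\bigr|^2. \label{eq:cover}
\end{equation}

Now let the signs be i.i.d.\ with mean $\rho\in[-1,1]$ and independent of
$\btheta$. For $\rho=1$ the cover consists of two disjoint copies of
$\sfnDE(\btheta)$, and for $\rho=0$ it is uniformly distributed. Therefore
\begin{equation}
 \E\bigl[Z(\cover)\bigr]=
 \begin{cases}
  \E[Z^2],        & \rho=1, \\
  \E[Z_{\B,2}^2], & \rho=0.
 \end{cases} \label{eq:endpoints}
\end{equation}


\section{Double Cover Analysis:\\Algebra and Asymptotics}

We set up two general steps, and afterwards apply them to zero-mean matrices
and to the all-one matrix.

\begin{definition}
 Let $\cA$ be the commutative algebra
 \[
  \cA\defeq\C[u,v,u',v']\big/\bigl(u^2,v^2,u'^2,v'^2\bigr),
 \]
 and let $\omega\defeq uvu'v'$. Let $\cA_n$ be the analogous algebra with a
 separate copy of the four variables for each column $j\in[n]$. For $f\in\cA$,
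 write $f^{(j)}$ for $f$ in the variables of column $j$, and put
 \[
  S(f)\defeq\sum_{j\in[n]}f^{(j)}.
 \]
 For $F\in\cA_n$, let $T_n(F)$ be the coefficient of
 $\omega^{(1)}\cdots\omega^{(n)}$ in $F$. Expectations in these algebras are
 taken coefficient by coefficient.\edefn
\end{definition}

The first step reduces the problem to one row. For $\theta\in\C$ and
$s\in\{\pm1\}$, define $\xi_r=\xi_r(\theta,s)\in\cA$ by
\[
 (\xi_1,\xi_2,\xi_3,\xi_4)\defeq
 \begin{cases}
  (\theta u,\theta v,\overline\theta u',\overline\theta v'), & s=+1, \\
  (\theta v,\theta u,\overline\theta v',\overline\theta u'), & s=-1,
 \end{cases}
\]
and associate with row $i$ the four linear forms
\[
 L_{i,r}\defeq\sum_{j\in[n]}\xi_r(\theta_{i,j},s_{i,j})^{(j)},\quad r\in[4].
\]

\begin{prop}\label{prop:row}
 Let the pairs $(\theta_{i,j},s_{i,j})$ be i.i.d.\ with
 $\E[|\theta_{i,j}|^4]<\infty$. Then
 \[
  \E\bigl[Z(\cover)\bigr]=T_n(Q^n),\quad
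  Q\defeq\E[L_{1,1}L_{1,2}L_{1,3}L_{1,4}].
 \]
\end{prop}

\begin{proof}
 See Appendix~\ref{appx:row}.
\end{proof}

The second step evaluates $T_n(Q^n)$ when $Q$ is built from squares.

\begin{lem}\label{lem:squares}
 Let $f_1,\dots,f_R\in\cA$ be homogeneous of half the degree of $\omega$, and
 let $\kappa,\gamma_r,\lambda_r\in\C$. Suppose that $f_rf_{r'}=0$ for
 $r\neq r'$ and that $\gamma_rf_r^2=\lambda_r\omega/2$ for all $r$. Then
 $P\defeq\kappa S(\omega)+\sum_r\gamma_rS(f_r)^2$ satisfies
 \[
  T_n(P^n)=(n!)^2\,[t^n]\,e^{\kappa t}\prod_{r\in[R]}(1-\lambda_rt)^{-1/2}.
 \]
 The same holds with only the variables $u,v$ in each column and with $uv$ in
 place of $\omega$.
\end{lem}

\begin{proof}
 See Appendix~\ref{appx:squares}.
\end{proof}

To state the results in the form given in~\cite{ZV26}, we need their notation.

\begin{definition}
 Let $c_k(\sigma)$ be the number of $k$-cycles of $\sigma$, and let
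 $Z_n\defeq\frac1{n!}\sum_{\sigma\in\mathcal{S}_n}\prod_kz_k^{c_k(\sigma)}$ be
 the cycle index of $\mathcal{S}_n$, with $Z_0\defeq1$. Write
 $\psi_n(a,b,m,c)$ for the value of $(n!)^2Z_n$ at $z_1=a$ and $z_k=mb^k+c^k$,
 $k\geq2$. Put $\Psi_n(a,b,m)\defeq\psi_n(a,b,m,0)$.\edefn
\end{definition}

The classical identity
$\sum_{n\geq0}Z_nt^n=\exp\bigl(\sum_{k\geq1}z_kt^k/k\bigr)$
(see, e.g.,~\cite{FS09}) turns this definition into
\begin{equation}
 \psi_n(a,b,m,c)=(n!)^2\,[t^n]\,\frac{e^{(a-mb-c)t}}{(1-bt)^m(1-ct)}.
 \label{eq:psi}
\end{equation}

\subsection{Complex matrix with zero mean}

\begin{assumption}\label{ass:iid}
 The entries of $\btheta$ are i.i.d.\ copies of a complex random variable
 $\theta$ whose moments
 $\mu_{k,\ell}\defeq\E\bigl[\theta^k\overline{\theta}{}^{\ell}\bigr]$ satisfy
 $\mu_{1,0}=0$ and $\mu_{2,2}<\infty$. We abbreviate
 \[
  a\defeq\mu_{2,2},\qquad b\defeq\mu_{1,1}^2,\qquad c\defeq|\mu_{2,0}|^2.
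 \]
\end{assumption}

\begin{thm}\label{thm:complex}
 Under Assumption~\ref{ass:iid},
 \begin{equation}
  \begin{aligned}
   \E[Z^2]        & =\psi_n(a,b,2,c), \\
   \E[Z_{\B,2}^2] & =\psi_n(a,b,1,c).
  \end{aligned}\label{eq:main}
 \end{equation}
 More generally, let the signs $s_{i,j}$ be i.i.d.\ with mean $\rho$ and
 independent of $\btheta$. Then
 \begin{equation}
  \frac{\E\bigl[Z(\cover)\bigr]}{(n!)^2}
  =[t^n]\,\frac{e^{(a-b-\rho^2b-c)t}}{(1-bt)(1-\rho^2bt)(1-ct)}.
  \label{eq:general}
 \end{equation}
\end{thm}

\begin{proof}
 See Appendix~\ref{appx:complex}.
\end{proof}

The formulas in~\eqref{eq:main} are \cite[Thm.~8]{ZV26}. That theorem is stated
for $|\mu_{2,0}|<\mu_{1,1}$, and the case of equality is added in
\cite[App.~J]{ZV26}. Theorem~\ref{thm:complex} includes both cases. The strict
inequality matters only for the following asymptotics, which recover
\cite[Cor.~9]{ZV26}.

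\begin{corollary}[of Thm.~\ref{thm:complex}]\label{cor:complex}
 Fix a distribution that satisfies Assumption~\ref{ass:iid} and
 $|\mu_{2,0}|<\mu_{1,1}$. As $n\to\infty$,
 \[
  \frac{\E[Z^2]}{\E[Z_{\B,2}^2]}=\frac{n+1+C}{e}+o(1),
 \]
 where $C\defeq-(a-2b-c)/b-c/(b-c)$.
\end{corollary}

\begin{proof}
 See Appendix~\ref{appx:complex:asym}.
\end{proof}

For example, standard complex Gaussian entries have $(a,b,c)=(2,1,0)$, so that
$\E[Z^2]=(n!)^2(n+1)$ and $\E[Z_{\B,2}^2]=(n!)^2\sum_{k=0}^n1/k!$. For real
zero-mean entries of unit variance and $\rho=1$, the series
in~\eqref{eq:general} becomes $e^{(a-3)t}/(1-t)^3$, which is the generating
function of~\cite{NRR54}.

\subsection{All-one matrix}

Neither Proposition~\ref{prop:row} nor Lemma~\ref{lem:squares} requires a zero
mean. They also yield the other exact formula of Zhou and Vontobel and its
asymptotics \cite[Thm.~5, Cor.~6]{ZV26}.

\begin{thm}\label{thm:allone}
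 For $\btheta=\mathbf{1}_n$, we have $Z^2=(n!)^4$ and
 \[
  Z_{\B,2}^2=\sum_{k=0}^n\binom nk^{\!2}
  \Psi_k(0,1,\tfrac12)\,\Psi_{n-k}^2(1,1,\tfrac12).
 \]
\end{thm}

\begin{proof}
 See Appendix~\ref{appx:allone}.
\end{proof}

\begin{corollary}[of Thm.~\ref{thm:allone}]\label{cor:allone}
 For $\btheta=\mathbf{1}_n$, we have $Z/Z_{\B,2}\sim\sqrt{\pi n/e}$.
\end{corollary}

\begin{proof}
 See Appendix~\ref{appx:allone:asym}.
\end{proof}


\section{Conclusion}

For i.i.d.\ entries with zero mean and finite fourth moment, $\E[Z^2]$ and
$\E[Z_{\B,2}^2]$ are two values of one formula, obtained from a single row of
the matrix. Averaging over all double covers removes two squares from the
polynomial of that row, and hence one factor $(1-bt)^{-1}$ from the generating
function. When $|\mu_{2,0}|<\mu_{1,1}$, this lowers the order of the dominant
pole from two to one, which is why the ratio of the moments grows linearly
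in~$n$.


\begin{thebibliography}{99}

\bibitem{AA13}
S.~Aaronson and A.~Arkhipov, ``The computational complexity of linear optics,''
\emph{Theory Comput.}, vol.~9, no.~4, pp.~143--252, 2013.

\bibitem{CV17}
M.~X. Cao and P.~O. Vontobel, ``Double-edge factor graphs: Definition,
properties, and examples,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017,
pp.~136--140.

\bibitem{V13a}
P.~O. Vontobel, ``The Bethe permanent of a nonnegative matrix,'' \emph{IEEE
Trans. Inf. Theory}, vol.~59, no.~3, pp.~1866--1901, 2013.

\bibitem{V13b}
P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of
the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9,
pp.~6018--6048, 2013.

\bibitem{V16}
P.~O. Vontobel, ``Analysis of double covers of factor graphs,'' in \emph{Proc.
Int. Conf. Signal Process. Commun. (SPCOM)}, 2016, pp.~1--5.

\bibitem{NV22}
K.~S. Ng and P.~O. Vontobel, ``Double-cover-based analysis of the Bethe
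permanent of non-negative matrices,'' in \emph{Proc. IEEE Inf. Theory
Workshop}, 2022, pp.~672--677.

\bibitem{WV26}
B.~Wu and P.~O. Vontobel, ``Double-cover-based analysis of the Bethe permanent
of block-structured positive matrices,'' 2026, arXiv:2601.17508.

\bibitem{ZV26}
J.~Zhou and P.~O. Vontobel, ``Complex-valued-matrix permanents: SPA-based
approximations and double-cover analysis,'' 2026, arXiv:2601.18232.

\bibitem{BLP22}
D.~Beck, Z.~Lv, and A.~Potechin, ``The sixth moment of random determinants,''
2022, arXiv:2206.11356.

\bibitem{NRR54}
H.~Nyquist, S.~O. Rice, and J.~Riordan, ``The distribution of random
determinants,'' \emph{Quart. Appl. Math.}, vol.~12, no.~2, pp.~97--104, 1954.

\bibitem{BLP25}
D.~Beck, Z.~Lv, and A.~Potechin, ``Analysing the moments of the determinant of
a random matrix via analytic combinatorics of permutation tables,'' 2025,
arXiv:2507.03651.

\bibitem{FM11}
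P.~Feinsilver and J.~McSorley, ``Zeons, permanents, the Johnson scheme, and
generalized derangements,'' \emph{Int. J. Combin.}, vol.~2011, Art.~ID 539030,
2011.

\bibitem{FMPPS26}
P.~Facchi, A.~Mariano, G.~Parisi, S.~Pascazio, and A.~Scardicchio, ``Moments of
random permanents and hafnians: A replica approach,'' 2026, arXiv:2610.27872.

\bibitem{FS09}
P.~Flajolet and R.~Sedgewick, \emph{Analytic Combinatorics}. Cambridge
University Press, 2009.

\end{thebibliography}


\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:row}}\label{appx:row}

Label the two columns in the $j$-th block column of $\lift$ by $u^{(j)}$ and
$v^{(j)}$. Then the coefficient vectors of $L_{i,1}$ and $L_{i,2}$ are the two
rows in the $i$-th block row. In the product of these $2n$ forms, every term
that uses a variable twice is zero, so
\[
 \prod_{i}L_{i,1}L_{i,2}=\perm(\lift)\prod_j(uv)^{(j)},
 \qquad\text{and likewise}\qquad
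 \prod_{i}L_{i,3}L_{i,4}=\overline{\perm(\lift)}\prod_j(u'v')^{(j)}.
\]
By~\eqref{eq:cover}, we get
$Z(\cover)=T_n\bigl(\prod_iL_{i,1}L_{i,2}L_{i,3}L_{i,4}\bigr)$. The $n$ factors
indexed by $i$ are independent, their coefficients are integrable by the
fourth-moment assumption, and each has expectation $Q$. Their product therefore
has expectation $Q^n$.\qed


\section{Proof of Lemma~\ref{lem:squares}}\label{appx:squares}

By the multinomial theorem,
\[
 P^n=\sum_{d+k_1+\dots+k_R=n}\frac{n!}{d!\prod_rk_r!}\cdot
 \kappa^dS(\omega)^d\prod_r\gamma_r^{k_r}S(f_r)^{2k_r}.
\]
Expanding the sums $S(\,\cdot\,)$ assigns a column to each of the $d$ factors
$\omega$ and to each of the $2k_r$ factors $f_r$. By degree, an assignment
contributes to $T_n$ only if every column receives either a single $\omega$ or
exactly two factors $f_r,f_{r'}$. In the latter case we need $r=r'$. Choosing
first the type of each column, and then the factors that it receives, we find
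\[
 \frac{n!}{d!\prod_rk_r!}\cdot d!\prod_r\frac{(2k_r)!}{2^{k_r}}
\]
such assignments. Including the scalars $\kappa$ and $\gamma_r$, each has value
$\kappa^d\prod_r(\lambda_r/2)^{k_r}$. Thus
\[
 T_n(P^n)=(n!)^2\sum_{d+k_1+\dots+k_R=n}\frac{\kappa^d}{d!}
 \prod_r\binom{2k_r}{k_r}\Bigl(\frac{\lambda_r}{4}\Bigr)^{k_r},
\]
and the binomial series $\sum_{k\geq0}\binom{2k}{k}(t/4)^k=(1-t)^{-1/2}$ gives
the claim. The argument applies unchanged with two variables per column.\qed


\section{Proof of Theorem~\ref{thm:complex}}\label{appx:complex}

We compute $Q$. Let $(\theta,s)$ be distributed like $(\theta_{1,1},s_{1,1})$,
and put $g_{rr'}\defeq\E[\xi_r\xi_{r'}]\in\cA$. Expand
$L_{1,1}L_{1,2}L_{1,3}L_{1,4}$ as a sum over four column indices. A term in
which some index occurs exactly once has zero expectation, since the columns
are independent and $\E[\xi_r]=0$. The terms with four equal indices give
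$aS(\omega)$, since $\xi_1\xi_2\xi_3\xi_4=|\theta|^4\omega$. In all other terms
the indices form two distinct pairs. Using
$\sum_{j\neq k}g^{(j)}h^{(k)}=S(g)S(h)-S(gh)$, we obtain
\begin{equation}
 Q=S\bigl(a\omega-g_{12}g_{34}-g_{13}g_{24}-g_{14}g_{23}\bigr)
 +S(g_{12})S(g_{34})+S(g_{13})S(g_{24})+S(g_{14})S(g_{23}).
 \label{eq:pairings}
\end{equation}

The three ways to split $u,v,u',v'$ into two pairs give six elements
\[
 f_1^\pm\defeq\frac{uv\pm u'v'}{2},\qquad
 f_2^\pm\defeq\frac{uu'\pm vv'}{2},\qquad
 f_3^\pm\defeq\frac{uv'\pm vu'}{2},
\]
with $(f_r^\pm)^2=\pm\omega/2$. Any two different ones have product zero.
Indeed, monomials from different splittings share a variable, and
$4f_r^+f_r^-$ is a difference of squares of monomials. From the definition of
$\xi_1,\dots,\xi_4$ we read off
\begin{align*}
 g_{12} & =\mu_{2,0}\,(f_1^++f_1^-),            &
 g_{13} & =\mu_{1,1}(f_2^++\rho f_2^-),         &
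 g_{14} & =\mu_{1,1}(f_3^++\rho f_3^-),           \\
 g_{34} & =\overline{\mu_{2,0}}\,(f_1^+-f_1^-), &
 g_{24} & =\mu_{1,1}(f_2^+-\rho f_2^-),         &
 g_{23} & =\mu_{1,1}(f_3^+-\rho f_3^-).
\end{align*}
(For instance, $\xi_1\xi_3$ is $|\theta|^2uu'$ if $s=+1$ and $|\theta|^2vv'$ if
$s=-1$, that is, $\xi_1\xi_3=|\theta|^2(f_2^++sf_2^-)$.) Each pairing is thus a
difference of two squares. In particular, $g_{12}g_{34}=c\,\omega$ and
$g_{13}g_{24}=g_{14}g_{23}=b(1+\rho^2)\omega/2$, and~\eqref{eq:pairings}
becomes
\[
 Q=(a-b-\rho^2b-c)\,S(\omega)+c\bigl(S(f_1^+)^2-S(f_1^-)^2\bigr)
 +b\sum_{r=2}^{3}\bigl(S(f_r^+)^2-\rho^2S(f_r^-)^2\bigr).
\]
Lemma~\ref{lem:squares} applies, and its six numbers $\lambda_r$ are
$c,\,c,\,b,\,\rho^2b,\,b,\,\rho^2b$. Together with Proposition~\ref{prop:row},
it gives~\eqref{eq:general}. By~\eqref{eq:endpoints} and~\eqref{eq:psi}, the
cases $\rho=1$ and $\rho=0$ are the two formulas in~\eqref{eq:main}.\qed


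\section{Proof of Corollary~\ref{cor:complex}}\label{appx:complex:asym}

This is the standard expansion at a pole~\cite{FS09}, which is also the
argument used in~\cite{ZV26}. We have $b>c\geq0$. Replacing $t$ by $t/b$
in~\eqref{eq:psi} gives
\[
 \frac{\psi_n(a,b,m,c)}{(n!)^2b^n}=[t^n]\frac{H_m(t)}{(1-t)^m},
 \qquad H_m(t)\defeq\frac{e^{(a-mb-c)t/b}}{1-ct/b}.
\]
The function $H_m$ is analytic in a disk about $0$ of radius greater than $1$.
For $m\in\{1,2\}$, subtracting the principal part at $t=1$ from
$H_m(t)/(1-t)^m$ leaves a function that is analytic in this disk. Its
coefficients are $O(\eta^n)$ for some $\eta\in(0,1)$. Hence
\[
 \frac{\E[Z^2]}{\E[Z_{\B,2}^2]}
 =\frac{(n+1)H_2(1)-H_2'(1)+O(\eta^n)}{H_1(1)+O(\eta^n)}.
\]
The claim follows from $H_1(1)=eH_2(1)>0$ and $-H_2'(1)/H_2(1)=C$.\qed


\section{Proof of Theorem~\ref{thm:allone}}\label{appx:allone}

The first formula holds because $\perm(\mathbf{1}_n)=n!$. For the second, apply
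Proposition~\ref{prop:row} with uniform signs. Put $p\defeq(u+v)/2$ and
$q\defeq(u-v)/2$, and define $p',q'$ in the same way from $u',v'$. (This
substitution is the polynomial counterpart of the change of basis
in~\cite{V16,ZV26}.) Then $p^2=uv/2=-q^2$ and $pq=0$. Since $\xi_1=p+sq$ and
$\xi_2=p-sq$,
\[
 L_{1,1}L_{1,2}=M-2\sum_{j<\ell}s_{1,j}s_{1,\ell}\,q^{(j)}q^{(\ell)},
 \qquad M\defeq\tfrac12S(uv)+S(p)^2.
\]
The same identity with primes on $M,u,v,p,q$ describes $L_{1,3}L_{1,4}$. The
random variables $s_{1,j}s_{1,\ell}$, $j<\ell$, are orthonormal with mean zero,
so
\[
 Q=MM'+W,\qquad
 W\defeq4\sum_{j<\ell}(qq')^{(j)}(qq')^{(\ell)}
 =-\tfrac12S(\omega)+2S(qq')^2.
\]

The product of $qq'$ with any of $p$, $uv$, $p'$, $u'v'$ is zero. In a non-zero
term of $W^k(MM')^{n-k}$, a column used by $W^k$ can therefore receive nothing
from $M$ or $M'$. As $W^k$ has degree $4k$, it has to fill exactly $k$ columns,
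which can be chosen in $\binom nk$ ways. The binomial theorem now gives
\[
 Z_{\B,2}^2=T_n(Q^n)=\sum_{k=0}^n\binom nk^{\!2}\,
 T_k(W^k)\,T_{n-k}(M^{n-k})^2.
\]
On the right, $W$ is formed on $k$ columns, $M$ is formed on $n-k$ columns with
the variables $u,v$ only, and $T_0(1)\defeq1$. Finally, $2(qq')^2=\omega/2$ and
$p^2=uv/2$, so Lemma~\ref{lem:squares} applies to both $W$ and $M$ with $R=1$
and $\lambda_1=1$. In view of~\eqref{eq:psi}, it yields
$T_k(W^k)=\Psi_k(0,1,\frac12)$ and $T_k(M^k)=\Psi_k(1,1,\frac12)$.\qed


\section{Proof of Corollary~\ref{cor:allone}}\label{appx:allone:asym}

As in~\cite{ZV26}, we show that the term $k=0$ dominates. Put
$\alpha_k\defeq\Psi_k(0,1,\frac12)/(k!)^2$ and
$\beta_k\defeq\Psi_k(1,1,\frac12)/(k!)^2$. These are values of the cycle index
at arguments in $[0,1]$, so they lie in $[0,1]$. Moreover, $\alpha_0=1$ and
$\alpha_1=0$. By Theorem~\ref{thm:allone},
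\[
 \frac{Z_{\B,2}^2}{Z^2}
 =\sum_{k=0}^n\Bigl(\frac{(n-k)!}{n!}\Bigr)^{2}\alpha_k\beta_{n-k}^2
 =\beta_n^2+O(n^{-3}),
\]
because each term with $k\geq2$ is at most $(n(n-1))^{-2}$.

Let $\delta_k\defeq4^{-k}\binom{2k}{k}$. Stirling's formula gives
$\delta_n\sim(\pi n)^{-1/2}$, and~\eqref{eq:psi} gives
\[
 \frac{\beta_n}{\delta_n}
 =\sum_{d=0}^n\frac{2^{-d}}{d!}\cdot\frac{\delta_{n-d}}{\delta_n}.
\]
Since $\delta_{k-1}/\delta_k=2k/(2k-1)$, the ratio $\delta_{n-d}/\delta_n$ is
at most $2^d$ and tends to $1$ for fixed $d$. By dominated convergence,
$\beta_n/\delta_n\to\sqrt e$. Hence $Z_{\B,2}^2/Z^2\sim e/(\pi n)$.\qed

\end{document}
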